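# A Short Proof of the Power Theorem for the Generalized Gaussian Mirror

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror statistics select features under false discovery rate (FDR) control by comparing two estimates of each coefficient. The main theorem of Shen and Zhao states that their generalized Gaussian mirror (G²M) statistic is at least as powerful as the Gaussian mirror and data splitting statistics at the same nominal level. We prove it from one integral with a nonnegative integrand, without conditional densities, limit theorems, or any cited optimality result. The proof covers every competing mirror statistic, every signal size and every number of features, and it compares the exact FDR. As in the original proof, the thresholds are deterministic and may depend on the feature. Two counterexamples show that the comparison can fail under the data-driven mirror threshold, or when features with different variances must share one threshold.

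## 1 Introduction

When several selection methods control the FDR [2], the choice between them depends on power. Knockoffs [1], data splitting [4] and the Gaussian mirror [14] all assign each feature a signed score that is symmetric under the null. They leave much freedom in the magnitude of that score.

Dai et al. [4] found the best magnitude for two independent Gaussian estimates of unit variance. Shen and Zhao [12] allowed the variances to differ, both within a pair and across features, and proposed G²M. Their Theorem 3.6 asserts that G²M has the highest power of the three mirror statistics at a common nominal level $q$.

That statement does not specify the thresholds. Its proof [12, Appendices B.4–B.5] gives each feature its own deterministic threshold and compares the statistics at equal null rejection probability. Theorem 3.3 below is this assertion, with weaker hypotheses and a stronger conclusion. If the assertion is instead read as a claim about the data-driven threshold in Algorithm 1 of [12], it is false (Proposition 4.1).

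Our proof rests on one observation. Where the two estimates agree in sign, the G²M statistic and the likelihood ratio both increase with the absolute value of the same linear form. Elsewhere, no mirror statistic selects the feature. The whole argument is in Appendices A.2 and A.3, which use no other result of this paper.

## 2 Related Work

### 2.1 Data Splitting

Data splitting [4] obtains estimates $(a,b)=(\beta_j^+,\beta_j^-)$ from two halves of the sample and scores them by $w_j=\operatorname{sign}(ab)(|a|+|b|)$. In practice one selects $\{j:w_j\ge\tau_q\}$. The threshold used in [12], which is due to Barber and Candès [1], is

$$\tau_q=\min\Big\{t:\ \frac{1+|\{j:w_j\le -t\}|}{\max(1,|\{j:w_j\ge t\}|)}\le q\Big\}.\tag{1}$$

Here $t$ ranges over the nonzero $|w_j|$, and $\min\emptyset=\infty$.

The optimality proof for unit variances [4, Proposition 1] (see also [5]) works with deterministic thresholds. It takes an optimal rule, lets the number of features tend to infinity, converts the FDR constraint into a significance level, and applies the Neyman–Pearson lemma.

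### 2.2 Gaussian Mirror and G²M

The Gaussian mirror [14] replaces the column $x_j$ of the design matrix by $x_j^\pm=x_j\pm c_jz_j$. Here $z_j$ is an independent standard Gaussian vector, $c_j=\|\Pi x_j\|/\|\Pi z_j\|$, and $\Pi$ projects onto the orthogonal complement of the other columns. The least squares coefficients $(a,b)$ of $x_j^+$ and $x_j^-$ are scored by $|a+b|-|a-b|$.

G²M scores the same pair using its variances. The proof in [12] follows the plan of [4]. It also computes the probability of sign agreement and the conditional density of $(|a|,|b|)$ under each hypothesis, and then mixes over the feature index. We know of no other proof of the theorem.

### 2.3 Connection with the Present Proof

The use of likelihood ratios for this problem comes from [4], and the feature-by-feature comparison comes from [12]. Our key inequality is the classical exchange argument of Neyman and Pearson [9], written out in full after the usual sign symmetrization [8]. The coupling by uniform variables is also standard.

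The simplification is to match the competitor's null probability directly and to compare the two rejection regions unconditionally. This removes the auxiliary optimal rule, the law of large numbers, the case distinction on $q$, and all conditional distributions. It also avoids an incorrect identification in [12] (Remark A.1).

Other power results address different questions. Ke et al. [7] compare error rates for rare and weak signals. Spector and Fithian [13] and Guo et al. [6] construct different statistics that are asymptotically optimal for thresholds like (1). Peña et al. [11] use the power functions of individual tests to improve multiple testing procedures.

## 3 Method

The results are ordered as follows, with proofs in Appendix A.

- Section 3.2 recalls why the Gaussian mirror fits the model.
- Section 3.3 compares the statistics on one feature.
- Section 3.4 states the main theorem.
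- Section 3.5 gives a data-driven rule for which the comparison also holds.

### 3.1 Notation

The features $1,\dots,p$ are divided into a null set $S_0$ and a nonempty non-null set $S_1$, of sizes $p_0$ and $p_1$. The pair $(\beta_j^+,\beta_j^-)$ has law

$$Q_\omega=N(\omega,\sigma_a^2)\otimes N(\omega,\sigma_b^2),$$

where $\omega=0$ exactly when $j\in S_0$. The parameters $\omega$ and $\sigma_a,\sigma_b>0$ may depend on $j$. We omit the index when discussing a single feature.

A *mirror statistic* is a function $M(a,b)=\operatorname{sign}(ab)\,g(|a|,|b|)$ with $g\ge0$ measurable. The Gaussian mirror statistic has $g(a,b)=2\min(a,b)$, and the data splitting statistic has $g(a,b)=a+b$.

The G²M statistic [12, Lemma 3.5] has a parameter $\delta>0$, which may also depend on $j$. It is $W(a,b)=\operatorname{sign}(ab)f(|a|,|b|)$, where

$$f(a,b)=\frac{P_+e^{-S_-}+P_-e^{-S_+}}{P_++P_-},\qquad S_\pm=\frac{\delta(\delta\pm2a)}{2\sigma_a^2}+\frac{\delta(\delta\pm2b)}{2\sigma_b^2},\tag{2}$$

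$P_\pm=\Phi(\pm\delta/\sigma_a)\Phi(\pm\delta/\sigma_b)$, and $\Phi$ is the standard normal distribution function.

For a random selection $\hat S$, with the convention $0/0=0$, put

$$\mathrm{Power}=\frac{\mathbb E|\hat S\cap S_1|}{p_1},\qquad \mathrm{FDR}=\mathbb E\frac{|\hat S\cap S_0|}{|\hat S|},\qquad \mathrm{mFDR}=\frac{\mathbb E|\hat S\cap S_0|}{\mathbb E|\hat S|}.$$

In [12] the pairs are independent, the non-null means are $\pm\delta$ with a random sign, and $p_1/p_0$ converges. Mirror statistics are unchanged by $(a,b)\mapsto(-a,-b)$, so the sign of $\omega$ does not affect their laws. Our model therefore covers that setting. The error criterion used there [12, Eq. (5)] is the limit of the mFDR.

### 3.2 The Gaussian Mirror Coefficients

**Proposition 3.1.** *Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rank $p<n$ and $\epsilon\sim N(0,I_n)$. Given almost any $z_j$, the Gaussian mirror pair has law $Q_{\beta_j/2}$, with $\sigma_a=1/\|\Pi x_j^+\|$ and $\sigma_b=1/\|\Pi x_j^-\|$.*

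This fact is known [14, 12], and the projection computation we give also appears in [10]. It serves only to connect the model with regression.

### 3.3 Entry-wise Comparison of Mirror Statistics

**Lemma 3.2.** *For every mirror statistic $M$ and every $t\in(0,\infty]$, there is an $s\in(0,\infty]$ such that*

$$Q_\omega(W\ge s)\ \ge\ Q_\omega(M\ge t)\qquad\text{for all }\omega\in\mathbb R,$$

*with equality at $\omega=0$.*

We call the $s$ constructed in the proof the *matched threshold*. It depends only on $M,t,\sigma_a,\sigma_b$ and $\delta$. In particular, it requires no knowledge of whether the feature is null.

### 3.4 Power at the Same Nominal Level

**Theorem 3.3.** *Let $M_1,\dots,M_p$ be any mirror statistics, such as those of the Gaussian mirror or data splitting. Let $t_1,\dots,t_p\in(0,\infty]$, and let $s_1,\dots,s_p$ be the matched thresholds. Put $\hat S_M=\{j:M_j\ge t_j\}$ and $\hat S_W=\{j:W_j\ge s_j\}$.*

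*(a) Under any dependence between features,*

$$\mathrm{Power}(\hat S_W)\ge\mathrm{Power}(\hat S_M)\quad\text{and}\quad\mathrm{mFDR}(\hat S_W)\le\mathrm{mFDR}(\hat S_M).$$

*(b) If the pairs are independent, then also $\mathrm{FDR}(\hat S_W)\le\mathrm{FDR}(\hat S_M)$.*

*Thus, whenever the competitor meets a nominal level $q$, G²M meets it with at least as much power.*

The inequalities hold for every $p$, so they pass to the limit considered in [12] and give its Theorem 3.6. If the variances, $\delta$, and the competitor's statistic and threshold do not vary with $j$, then neither does $s_j$. This gives the optimality among all mirror statistics asserted in its Lemma 3.5. Neither conclusion requires $\delta$ to be the true signal size.

### 3.5 Algorithm

The lemma also gives a comparison that needs only the data, the variances and $q$. Given a mirror statistic $M$, apply the Benjamini–Hochberg procedure [2] as follows.

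1. Let $m_j$ be the observed score of feature $j$. Set $\rho_j=Q_0(M_j\ge m_j)$ if $m_j>0$, and $\rho_j=1$ otherwise.
2. Let $k$ be the largest integer in $\{0,\dots,p\}$ with $|\{j:\rho_j\le qk/p\}|\ge k$.
3. Select $\{j:\rho_j\le qk/p\}$.

**Corollary 3.4.** *For independent pairs, this rule has FDR at most $q$ with each of the G²M, Gaussian mirror and data splitting statistics. Its power with G²M is at least its power with either of the others.*

## 4 Counterexamples

The next two results rule out two other readings of the theorem. Both use independent pairs and the correct signal size, $|\omega|=\delta=1$ on $S_1$.

### 4.1 The Data-driven Mirror Threshold

**Proposition 4.1.** *Let $q=0.1$ and $p_0=p_1=m$, and let every feature have $\sigma_a=\eta$ and $\sigma_b=1$. Apply threshold (1) to each statistic. Then G²M satisfies*

$$\lim_{\eta\to0}\ \limsup_{m\to\infty}\ \mathrm{Power}=0,$$

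*whereas the Gaussian mirror and data splitting statistics both satisfy*

$$\liminf_{\eta\to0}\ \liminf_{m\to\infty}\ \mathrm{Power}\ge\tfrac12.$$

Here the accurate estimate determines the G²M ranking, while the noisy one often reverses the sign. The resulting large negative scores inflate the numerator in (1). Spector and Fithian [13] describe the same mechanism for lasso knockoff statistics.

### 4.2 One Threshold for Different Variances

**Proposition 4.2.** *For every $q\in(0,1)$, there is a model with feature-dependent variances in which the following hold.*

*(a) The Gaussian mirror and data splitting statistics each have a deterministic threshold, common to all features, with FDR at most $q$ and power above $0.4$.*

*(b) Every common deterministic threshold for G²M with FDR at most $q$ has power below $0.1$.*

## 5 Conclusion

The G²M power theorem follows from comparing two symmetric regions of equal null probability. The comparison holds for any number of features and all signal sizes at once.

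**Limitations:** We assume Gaussian estimates with known variances and a nonrandom $\delta$, as the theorem in [12] does. The estimated $\delta$ in Algorithm 2 of that paper is not analyzed. Our counterexamples use very unequal variances, so they exclude general guarantees without contradicting the reported experiments.

## Appendix

## A Proof

### A.1 Proposition 3.1

Put $r_\pm=\Pi x_j^\pm$. These vectors are orthogonal by the choice of $c_j$, and they are almost surely nonzero because $\Pi$ has rank at least two. Minimizing over the other coefficients leaves the objective $\|\Pi y-ar_+-br_-\|^2$. Since $\Pi y=\frac{\beta_j}{2}(r_++r_-)+\Pi\epsilon$, its minimizer is

$$\beta_j^\pm=\frac{\beta_j}{2}+\frac{r_\pm^\top\epsilon}{\|r_\pm\|^2}.$$

The two noise terms are independent centered Gaussians with variances $\|r_\pm\|^{-2}$. ∎

### A.2 Lemma 3.2

Put $T=a/\sigma_a^2+b/\sigma_b^2$ and $v=\sigma_a^{-2}+\sigma_b^{-2}$. Where $ab>0$, we have $|T|=|a|/\sigma_a^2+|b|/\sigma_b^2$, so (2) reads

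$$W=h(|T|),\qquad h(x)=e^{-\delta^2v/2}\,\frac{P_+e^{\delta x}+P_-e^{-\delta x}}{P_++P_-}.$$

Elsewhere $W\le0$. Since $P_+>\frac14>P_-$, the positive function $h$ is strictly increasing on $[0,\infty)$. With $h(\infty)=\infty$, it follows that

$$G_\kappa:=\{ab>0,\ |T|\ge\kappa\}=\{W\ge h(\kappa)\}\qquad(0\le\kappa\le\infty).$$

The region $R=\{M\ge t\}$ lies in $G_0$, and $Q_0(G_\kappa)$ decreases continuously to zero. Choose $\kappa$ with $Q_0(G_\kappa)=Q_0(R)$, and set $s=h(\kappa)$ and $G=G_\kappa$. If $\kappa=\infty$, both regions have Lebesgue measure zero and we are done.

Otherwise, use $dQ_\omega/dQ_0=e^{\omega T-\omega^2v/2}$. The map $(a,b)\mapsto(-a,-b)$ preserves $G$, $R$ and $Q_0$ and negates $T$, so we may replace $e^{\omega T}$ by $\cosh\omega T$ when integrating over either region. Because $Q_0(G)=Q_0(R)$, we may also subtract a constant. Hence

$$Q_\omega(G)-Q_\omega(R)=e^{-\omega^2v/2}\int(\mathbf 1_G-\mathbf 1_R)\,(\cosh\omega T-\cosh\omega\kappa)\,dQ_0.\tag{3}$$

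On $G\setminus R$ we have $|T|\ge\kappa$, and on $R\setminus G$ we have $|T|<\kappa$. The integrand is therefore nonnegative. ∎

### A.3 Theorem 3.3

Let $\pi_j^M$ and $\pi_j^W$ be the probabilities that the two rules select feature $j$. By Lemma 3.2, $\pi_j^M\le\pi_j^W$, with equality on $S_0$. Summing over $S_0$ and over $S_1$ gives (a).

For (b), take independent uniform variables $\xi_1,\dots,\xi_p$ on $(0,1)$. The sets $\{j:\xi_j\le\pi_j^M\}$ and $\{j:\xi_j\le\pi_j^W\}$ have the laws of $\hat S_M$ and $\hat S_W$. The second contains the first and has the same null elements, so its proportion of nulls is no larger. Take expectations. ∎

**Remark A.1.** Appendix B.4 of [12] identifies $f$ with a likelihood ratio. The likelihood ratio of $\frac12(Q_\delta+Q_{-\delta})$ to $Q_0$ is a constant multiple of $\cosh\delta T$, with or without conditioning on $ab>0$. Since $P_+\ne P_-$, the function $h(|T|)$ is not such a multiple. Our proof uses only that $h$ is positive and strictly increasing.

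**Remark A.2.** For $\omega\ne0$, the integral in (3) is positive unless $G=R$ almost everywhere. In the positive quadrant, $G$ is cut out by $a/\sigma_a^2+b/\sigma_b^2\ge\kappa$. The two competing regions are cut out by $\min(a,b)\ge t/2$ and $a+b\ge t$. For finite $t$, the gain over the Gaussian mirror is thus always strict, and the gain over data splitting is strict exactly when $\sigma_a\ne\sigma_b$.

### A.4 Corollary 3.4

For each of the three statistics, the null tail probability falls continuously and strictly from $\frac12$ to $0$ over the positive range of the statistic. For $0<u<\frac12$, the event $\{\rho_j\le u\}$ is therefore its threshold region of null probability $u$. For $\frac12\le u<1$, the event is $\{ab>0\}$ for all three.

Thus $\mathbb P(\rho_j\le u)\le u$ for all $u\in[0,1]$ and $j\in S_0$. For independent p-values with this property, the Benjamini–Hochberg procedure has FDR at most $q$ [2, 3].

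Let $M$ be either competitor. By Lemma 3.2 and the description above, $\mathbb P(\rho_j^W\le u)\ge\mathbb P(\rho_j^M\le u)$ for every $j$ and $u$. Apply the quantile functions of $\rho_j^W$ and $\rho_j^M$ to the same $\xi_j$. This realizes the two vectors with $\rho_j^W\le\rho_j^M$ for all $j$. Lowering the p-values cannot decrease $k$, so the G²M selection contains the competitor's. ∎

### A.5 Proposition 4.1

By sign invariance, we may take $\omega=1$ on $S_1$. Write $a=\omega+\eta Z$ and $b=\omega+Z'$, with $Z,Z'$ independent standard normals.

**The competitors.** As $\eta\to0$, the tail probabilities have the following limits.

| Statistic | $t$ | $Q_0(M\ge t)=Q_0(M\le-t)$ | $Q_1(M\le-t)$ | $Q_1(M\ge t)$ |
|---|---|---|---|---|
| Gaussian mirror | $1$ | $0$ | $\Phi(-3/2)$ | $\Phi(1/2)$ |
| Data splitting | $2$ | $\Phi(-2)$ | $\Phi(-2)$ | $1/2$ |

Let $m\to\infty$ and then $\eta\to0$. By the law of large numbers, the ratio in (1) at these thresholds tends respectively to

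$$\frac{\Phi(-3/2)}{\Phi(1/2)}<\frac{0.067}{0.69}<0.1,\qquad \frac{2\Phi(-2)}{1/2+\Phi(-2)}<\frac{0.046}{0.5}<0.1.$$

For each sufficiently small $\eta$, the selection therefore contains $\{j:M_j\ge t\}$ with probability tending to one. The last column of the table gives the claimed power.

**G²M.** Under $Q_1$, the magnitude $|W|=h(|a|/\eta^2+|b|)$ is a strictly increasing function of

$$Y=\frac{|1+\eta Z|-1}{\eta}+\eta|b|.$$

As $\eta\to0$, the pair $(Y,\operatorname{sign}(ab))$ converges almost surely to $(Z,\operatorname{sign}b)$, whose components are independent. Hence

$$\mathbb P(Y\ge x,\ \pm ab>0)\to\Phi(-x)\Phi(\pm1)\qquad(x\in[-\infty,\infty]).$$

The convergence is uniform in $x$, because the functions are monotone and the limit is continuous. With $\lambda=\Phi(-1)/\Phi(1)>0.18$, this gives

$$D(\eta):=\sup_{s>0}\big|Q_1(W\le-s)-\lambda\,Q_1(W\ge s)\big|\to0.$$

Now fix $\eta$, and put $N_i^\pm=|\{j\in S_i:\pm W_j\ge\tau_q\}|/m$. The Glivenko–Cantelli theorem is uniform in the threshold, so it applies at $\tau_q$. Together with null symmetry, it shows that almost surely, as $m\to\infty$,

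$$N_0^-=N_0^++o(1),\qquad N_1^-\ge\lambda N_1^+-D(\eta)-o(1).$$

By (1), $N_0^-+N_1^-\le q(N_0^++N_1^+)$, and this also holds when $\tau_q=\infty$. Therefore

$$(1-q)N_0^++(\lambda-q)N_1^+\le D(\eta)+o(1).$$

The power is $\mathbb EN_1^+$, and $0\le N_1^+\le1$. Its upper limit is thus at most $D(\eta)/0.08$, which tends to zero with $\eta$. ∎

### A.6 Proposition 4.2

Take $m$ null features with $\sigma_a=\sigma_b=1$ and one non-null feature with $\sigma_a=\sigma_b=\sigma$. The number $V$ of nulls with $W_j\ge2$ is binomial with a fixed positive success probability. Fix $m$ so large that $\mathbb E[V/(V+1)]>q$.

Every common G²M threshold $s\le2$ then has FDR at least $\mathbb E[V/(V+1)]>q$, whatever the value of $\sigma$. As $\sigma\to\infty$, the exponents $S_\pm$ of the non-null feature tend to zero in probability, so its $|W|$ tends to $1$. The power therefore tends to zero uniformly over $s>2$.

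For either competitor, use the threshold $\sqrt\sigma$. The probability of selecting any null tends to zero, and hence so does the FDR. For the non-null feature, $M/\sigma$ converges in law to $M(Z,Z')$, which is symmetric and almost surely nonzero. The power thus tends to $\frac12$. Any sufficiently large $\sigma$ gives both (a) and (b). ∎
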